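# Measure-Theoretic Bayesian Networks without Well-Foundedness: Existence through Finite Interfaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. (2018) proved that a Bayesian network with arbitrarily many variables represents a unique measure when its graph has no infinite ancestor chain. For networks with such chains, the standard existence theorems assume continuous kernels. We define *modular networks* and prove that each of them represents a measure. The class contains all well-founded networks and all finite-valued networks with continuous kernels. It also contains networks in which every variable has infinitely many parents, a discrete-continuous distribution, and an everywhere discontinuous kernel. For finite-valued variables and arbitrary kernels, our hypothesis is the weakest that can be stated in terms of the ancestor relation and the finite cuts of the graph. We obtain necessary and sufficient conditions for existence on three classes of graphs. We also extend the uniqueness statement of Wu et al., under a sharp percolation condition.

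## 1 Introduction

The measure-theoretic Bayesian networks (MTBNs) of Wu et al. (2018) give a meaning to probabilistic programs with infinite parent sets and mixed distributions. The main result of that work, its Theorem 3.6, says that an MTBN represents exactly one measure. Its structural hypothesis is that there is no chain $v_0\leftarrow v_1\leftarrow\cdots$. This excludes models with an infinite past and recursions without a base case.

A small example shows what can happen without that hypothesis. Each person in a population has infinitely many referees and receives a score
$$X_v\sim p_v\,\delta_4+(1-p_v)\,\mathrm{Unif}(0,4),$$
where $p_v$ is a measurable function of the referees' scores.

Suppose first that the people are $0,1,2,\dots$ and that each is refereed by all later ones. Let $p_v=1/3$ if the upper limiting frequency of perfect scores is at least $1/2$, and let $p_v=2/3$ otherwise. The law of large numbers contradicts both alternatives, so there is no joint distribution.

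Suppose instead that everyone has a private panel of referees, whose members have private panels of their own, and so on forever. We will show that a joint distribution now exists for every choice of the functions $p_v$.

Neither graph is well-founded, and limiting frequencies are everywhere discontinuous. Passing to a limit of truncated models therefore need not preserve the conditional distributions. The relevant difference is that the second model splits into parts that exchange only finitely many scores.

### 1.1 Main Contributions

**Existence.** Every modular network represents a measure (Theorem 3.5). Roughly, an infinite sequence of ancestors is harmless unless its members cannot be separated by cutting finitely many *tame* variables. Tame variables include finite-valued variables and mixtures of finitely many fixed atoms with uniformly bounded densities on a bounded interval.

**Uniqueness.** A network represents at most one measure if its kernels ignore their parents often enough to break every infinite chain. This condition is sharp (Theorem 3.7). The two theorems together contain the main theorem of Wu et al. in full.

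**Sharpness of the existence condition.** We determine exactly when all kernels admit a measure for graphs with finite parent sets, for multitrees, and for saturated graphs with finite-valued variables (Theorems 4.1 and 4.2).

### 1.2 Organization

Section 2 reviews earlier results. Section 3 gives the definitions and main theorems. Section 4 treats sharpness, and Section 5 applies the existence theorem to recursive programs. The appendices contain the proofs of the main theorems.

## 2 Related Work

The closest result is Theorem 3.6 of Wu et al. (2018), whose notion of representation we keep. Milch et al. (2005) allow infinite chains and cycles among discrete variables, provided the dependencies active in each outcome are suitably finite. That extension is independent of ours.

For an infinite past, existence is usually derived from compactness and continuity. This is done by Keane (1972) for chains, by Georgii (1988) for Gibbs fields, and by Deveaux and Fernández (2010, Theorem 4.8) for partially ordered models. Our tameness condition is a relative of Georgii's local equicontinuity. Gallo and Paccaut (2012) and Ferreira et al. (2019) treat stationary chains whose kernels have small sets of discontinuities. We restrict the graph instead, and do not subsume their results. Our first score model is a variant of an example of N. Berger reported by Ferreira et al.

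Deterministic Boolean networks are studied in the theory of semantic paradoxes. Rabern et al. (2013) show that an unsolvable acyclic system has infinitely many variables with infinitely many parents, and Hsiung (2024) places infinitely many of them on one chain. Lemma B.3 is a stochastic counterpart. A characterization conjectured by Beringer and Schindler (2017) was recently refuted, and proved for graphs with countably many ends (arXiv:2612.14981). See also Dyrkolbotn and Walicki (2026).

Solving the equations for each value of the noise does not settle the probabilistic question. Consider $X_n=X_{n+1}+\eta_n$ on $\mathbb Z$, with independent fair signs $\eta_n$. These equations are always solvable. Yet in a represented measure every atom of $X_0$ would have mass $O(n^{-1/2})$ for all $n$, which is impossible.

Our proofs borrow several tools:

- response functions (Balke and Pearl, 1994);
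- compatible weak solutions, and the Yamada–Watanabe coupling (Kurtz, 2007);
- rejection sampling with shared proposals (as in Holenstein, 2007);
- the passage from distributional fixed points to tree processes (Aldous and Bandyopadhyay, 2005);
- decomposition along finite cuts (compare Elbracht et al., 2020).

Theorem 3.7 is an adaptation of disagreement percolation (van den Berg and Maes, 1994), which Deveaux and Fernández applied to Markovian models with countably many values. The principal new result is Theorem 3.5.

## 3 Modular Bayesian Networks

In an acyclic digraph, write $u<v$ if a directed path of positive length leads from $u$ to $v$. An *ancestor chain* is a sequence $v_0\leftarrow v_1\leftarrow\cdots$, and a *descending sequence* is a sequence $v_0>v_1>\cdots$. A set is *ancestral* if it contains the parents of its members. Let $\mathrm{pa}(v)$ be the set of parents of $v$, and let $\mathrm{nd}(v)=\{u: u\not\ge v\}$. The latter set is ancestral and contains $\mathrm{pa}(v)$.

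All measures are probability measures, and $\|\mu-\nu\|=\sup_F|\mu(F)-\nu(F)|$.

**Definition 3.1.** A **network** $M$ consists of an acyclic digraph on a set $V$ of any cardinality, nonempty measurable spaces $\mathcal X_v$, and probability kernels $K_v$ from $\mathcal X_{\mathrm{pa}(v)}$ to $\mathcal X_v$. Here $\mathcal X_U=\prod_{u\in U}\mathcal X_u$. The network **represents** a measure $\mu$ on $\mathcal X_V$ if, for all $v$ and all measurable $F$,
$$\mathbb P_\mu[X_v\in F\mid X_{\mathrm{nd}(v)}]=K_v(X_{\mathrm{pa}(v)},F)\quad\text{a.s.}\tag{1}$$

Equation (1) combines the two requirements in Definition 3.5 of Wu et al. An MTBN is a network with no infinite ancestor chain. For ancestral $W$, we write $M_W$ for the restriction of $M$ to $W$.

**Definition 3.2.** A vertex $v$ is **tame** if there is a measure $\lambda_v$ such that
$$\sup_xK_v(x,F)\to0\quad\text{as }\lambda_v(F)\to0.$$
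It is **quasilocal** if for each $\varepsilon>0$ there is a finite $J\subseteq\mathrm{pa}(v)$ such that $\|K_v(x,\cdot)-K_v(x',\cdot)\|\le\varepsilon$ whenever $x_J=x'_J$.

Tameness places no continuity requirement on the dependence on $x$. It holds whenever $K_v(x,\cdot)\le C_v\lambda_v$ for a constant $C_v$. In particular, it holds for finite-valued variables and for the scores above.

**Definition 3.3.** The **interface** $\partial D$ of a vertex set $D$ consists of the vertices outside $D$ with a child in $D$, and the vertices in $D$ with a child outside $D$. If $\partial D$ is finite, $D$ is a **module**. Two vertices lie in the same **block** if every module contains both or neither.

Complementary sets have the same interface, and $\partial(D\cap D')\subseteq\partial D\cup\partial D'$. The modules therefore form an algebra of sets. A vertex with finitely many parents is a block by itself.

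**Definition 3.4.** A set $U\subseteq V$ is **admissible** if it is a single vertex, or if its spaces are standard Borel and some set $T\subseteq U$ of tame vertices satisfies the following conditions.

- **(A1)** Every infinite ancestor chain inside $U$ meets $T$.
- **(A2)** Let $H$ be the digraph on $T$ with an edge $u\to v$ whenever a directed path from $u$ to $v$ has all its interior vertices in $U\setminus T$. Call $v\in T$ *regular* if it is quasilocal and $\mathrm{pa}(v)\cap U\subseteq T$. Then, in $H$, no block contains an infinite descending sequence of irregular vertices.

The network is **modular** if $V$ has a partition into admissible *layers* $U_\alpha$, indexed by ordinals, such that no edge leads from a later layer to an earlier one.

**Theorem 3.5.** *A modular network $M$ represents a measure. Moreover, for every ancestral set $W$, each measure represented by $M_W$ is a marginal of a measure represented by $M$.*

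Every MTBN is modular: well-order its vertices compatibly with the edges and use one vertex per layer. Its measurable spaces can be arbitrary. A finite-valued network with continuous kernels is also modular, since with $T=U=V$ every vertex is regular.

The proof occupies Appendices B and C. We encode tame variables by finite indices and decompose the graph into a tree of modules. The possible random input-output behaviors of a module form a weakly compact convex set. The behavior of a module depends discontinuously on those of its parts, but the dependence can be made Lipschitz under summable changes. A transfinite iteration gives a family of behaviors that is consistent up to summable errors. The Lipschitz property then removes those errors.

We turn to uniqueness.

**Definition 3.6.** Numbers $\varrho_v\in[0,1]$ are **reset rates** for $M$ if there are measures $\nu_v$ with $K_v(x,\cdot)\ge\varrho_v\nu_v$ for all $x$. They **cut** the graph if the following holds for every countable $U\subseteq V$: after each $v\in U$ is deleted independently with probability $\varrho_v$, almost surely no infinite ancestor chain remains in $U$.

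The event that a chain remains is analytic, so it is measurable after completion.

**Theorem 3.7.** *If $M$ has reset rates that cut its graph, then it represents at most one measure. If it is also modular, it represents exactly one. Conversely, if given numbers $\varrho_v$ do not cut a given acyclic digraph, then some binary network on that digraph has these reset rates and represents two different measures.*

The proof is in Appendix D. For an MTBN, the rates $\varrho_v=0$ already cut the graph, and we recover the theorem of Wu et al.

## 4 Sharpness of the Existence Condition

### 4.1 Finite parent sets and multitrees

A *multitree* is an acyclic digraph with at most one directed path between any two vertices. Its parent sets may be infinite.

**Theorem 4.1.** *Fix standard Borel spaces on an acyclic digraph that has finite parent sets or is a multitree.*

1. *If every infinite ancestor chain contains a tame vertex, the network represents a measure.*
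2. *Every choice of kernels represents a measure if and only if every infinite ancestor chain contains a vertex with a finite space.*

*Proof.* For (1), take $T$ to be the set of tame vertices in each layer. Then (A1) holds.

If parent sets are finite, use one layer. By König's lemma, each vertex of $H$ has finitely many parents, so all blocks are singletons.

For a multitree, list the vertices as $(v_\alpha)$. Let $U_\alpha$ consist of the vertices $u\le v_\alpha$ not already placed, and omit empty layers. A vertex of $U_\alpha$ has at most one child in $U_\alpha$, since two would give two paths to $v_\alpha$. The same is then true in $H$. Hence a vertex $u$ together with its $H$-ancestors is a module, with interface contained in $\{u\}$. This module separates $u$ from all its descendants, which proves (A2). In both cases Theorem 3.5 applies.

Sufficiency in (2) follows from (1). For necessity, take a chain $v_0\leftarrow v_1\leftarrow\cdots$ of vertices with infinite spaces. Number distinct points of each space by $1,2,\dots$, and give all other points the number $0$. Let $X_{v_n}$ be the point whose number is one more than that of $X_{v_{n+1}}$. A represented measure would produce an infinite decreasing sequence of natural numbers. ∎

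Part (1) covers the second score model.

### 4.2 Saturated graphs

Call an acyclic digraph *saturated* if it has an edge $u\to v$ whenever $u<v$ and the two vertices lie in one block. Adding all such edges to a graph preserves its ancestor relation. It also preserves its modules, because no new edge crosses a module and adding edges cannot shrink an interface. Thus every acyclic digraph has a saturation with the same ancestor relation and the same modules.

**Theorem 4.2.** *Fix finite discrete spaces, each with at least two points, on a saturated graph. Every choice of kernels represents a measure if and only if no block contains an infinite descending sequence.*

*Proof.* Sufficiency is Theorem 3.5 with $T=U=V$, and does not use saturation.

For necessity, let $v_0>v_1>\cdots$ lie in one block, so that $v_m\to v_n$ whenever $m>n$. Name two points of each space $0$ and $1$, and put
$$F=\Big\{\limsup_N\tfrac1N\#\{m<N:X_{v_m}=1\}\ge\tfrac12\Big\}.$$
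For every $n$, this event is determined by the parents of $v_n$. Let $K_{v_n}$ be Bernoulli$(1/3)$ on $F$ and Bernoulli$(2/3)$ off $F$.

By (1), the variables $X_{v_n}$ are conditionally i.i.d. given $\mathbf 1_F$, with these parameters. The strong law makes both $F$ and its complement null, a contradiction. ∎

Consequently, for finite-valued variables, any sufficient condition for existence that refers only to the ancestor relation and the modules implies ours.

## 5 Recursive Probabilistic Programs

Consider a program in which a procedure call may make infinitely many further calls, and the recursion need not end. Group its variables by the call that creates them. The next result says that a joint distribution exists if each call is internally well-founded and has finitely many arguments and return values, all tame.

**Corollary 5.1.** *Let $M$ have standard Borel spaces, and let $V$ be partitioned into sets $V_t$ indexed by the nodes of a rooted tree. Let $D_t$ be the union of these sets over the subtree rooted at $t$. Suppose that no $V_t$ contains an infinite descending sequence, and that each $\partial D_t$ is a finite set of tame vertices. Then $M$ represents a measure.*

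*Proof.* Use one layer and $T=\bigcup_t\partial D_t$. Every edge between different sets $V_t$ starts in $T$, which gives (A1).

Suppose an edge $u\to v$ of $H$ crosses $D_t$. Its defining path has an edge that crosses $D_t$. That edge starts in $\partial D_t\subseteq T$, so it starts at $u$. Thus $D_t\cap T$ is a module of $H$. Each block of $H$ therefore lies in a single $V_t$, which gives (A2). ∎

Similarly, the semantics that Wu et al. give to BLOG extends to every model whose network is modular. The measure is unique under the condition of Theorem 3.7.

## 6 Conclusion

Finite tame interfaces can replace both well-foundedness and continuity in the construction of infinite Bayesian networks. Two limits remain. Layers with more than one vertex are assumed to have standard Borel spaces. Also, the conditions of Section 4 are exact for the stated classes, and we do not characterize existence on every graph.

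## A Background

We work in ZFC and use the following standard facts. See Kallenberg (2002) for the probabilistic background.

1. A kernel into a standard Borel space is the law of $g(x,\theta)$ for some measurable $g$ and uniform $\theta$. If all its values are absolutely continuous with respect to one measure, it has a jointly measurable density.
2. A random element of a standard Borel space has a regular conditional distribution given any other random element.
3. A measurable map into a standard Borel space is measurable with respect to countably many members of any family generating the σ-algebra of its domain. If it is $\sigma(Z)$-measurable, it is a measurable function of $Z$.
4. A sequence of kernels, each conditioned on an initial value and all earlier outputs, defines a kernel into the countable product. This holds on arbitrary measurable spaces (Ionescu Tulcea). On standard Borel spaces, every consistent family of finite-dimensional laws extends to the product (Kolmogorov).
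5. Bounded closed convex subsets of a Hilbert space are weakly compact, and bounded sequences have weakly convergent subsequences.

## B Random Equations with Finite Alphabets

### B.1 Causal solutions

**Definition B.1.** A **system** consists of:

- an acyclic digraph on a countable set $I$, with nonempty finite alphabets $C_v$;
- a probability space $(\Omega,\mathcal F,P)$ and measurable maps $f_v:\Omega\times C_{\mathrm{pa}(v)}\to C_v$;
- a family of **tests** $(A,\mathcal G)$, where $A\subseteq I$ is ancestral, $\mathcal G\subseteq\mathcal F$ is a σ-algebra, and $f_v$ is $\mathcal G\otimes\text{Borel}$-measurable for every $v\in A$.

A test records which information the variables in $A$ may use.

Consider a kernel $Q$ from $\Omega$ to a countable product of finite sets, whose coordinates are labelled by vertices. Let $\sigma_A$ be generated by the coordinates with labels in $A$. Call $Q$ **causal** if, for every test $(A,\mathcal G)$ and every $F\in\sigma_A$, the function $Q(\cdot,F)$ is a.s. equal to a $\mathcal G$-measurable function.

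By the monotone class theorem it suffices to check cylinders $F$. The same theorem shows that, for causal $Q$ and bounded $\mathcal G\otimes\sigma_A$-measurable $h$,
$$\omega\mapsto\int h(\omega,c)\,Q(\omega,dc)\quad\text{is a.s. equal to a $\mathcal G$-measurable function.}\tag{2}$$

Causality is therefore preserved by mixtures with constant weights, countable products, and countable projective limits. It is also preserved by measurable maps in which each output labelled $v$ depends only on inputs with labels $\le v$.

The *extension by $Q$* is the probability space with measure $P\otimes Q$ and tests $(A,\mathcal G\otimes\sigma_A)$. If $Q$ is causal and $Q'$ is causal on this extension, then (2) shows that the joint kernel $Q\otimes Q'$ is causal.

A **causal solution** is a causal kernel $Q$ into $C_I$ such that, $P\otimes Q$-a.s.,
$$c_v=f_v(\omega,c_{\mathrm{pa}(v)})\quad\text{for all }v.$$

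**Theorem B.2.** *If no block contains an infinite descending sequence, the system has a causal solution.*

We begin with a special case.

**Lemma B.3.** *If there is no infinite descending sequence of vertices that each have infinitely many parents, the system has a causal solution.*

*Proof.* First suppose that all parent sets are finite, and enumerate $I$. Define $c^n(\omega)$ by assigning fixed letters after the first $n$ vertices, and solving the first $n$ equations in an order compatible with $<$. For each test and each $v\in A$, the variable $c_v^n$ is $\mathcal G$-measurable.

Pass to a subsequence along which $\mathbf 1\{c^n\in F\}$ converges weakly in $L^2(P)$ for each of the countably many cylinders $F$. Weak limits preserve nonnegativity, linear identities, and membership in $L^2(\mathcal G)$. By Kolmogorov's theorem, the limits define a causal kernel $Q$. The probability that the equation at $v$ fails is the finite sum
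$$\sum_{a\in C_{\mathrm{pa}(v)\cup\{v\}}}\mathbb E\Big[\mathbf 1\{a_v\ne f_v(\omega,a_{\mathrm{pa}(v)})\}\;Q\big(\omega,\{c_{\mathrm{pa}(v)\cup\{v\}}=a\}\big)\Big].$$
This is the limit of the corresponding failure probabilities for $c^n$, which are eventually zero.

In general, we build causal solutions on an increasing transfinite sequence of ancestral sets. Let $R$ be the set of vertices not yet treated, and choose $J\subseteq R$ as follows. If all vertices of $R$ have finitely many parents, put $J=R$. Otherwise choose $b$ minimal among the vertices of $R$ with infinitely many parents. Put $J=\{u\in R:u<b\}$ if this set is nonempty, and $J=\{b\}$ otherwise.

Adding $J$ to the treated vertices gives an ancestral set, and the graph induced on $J$ has finite parent sets. Apply the first case to $J$, on the extension by the solution already built, and take the joint kernel. At limit stages take projective limits. The process exhausts $I$ at a countable ordinal. ∎

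### B.2 The tree of modules

Assume the hypothesis of Theorem B.2, with $I\neq\emptyset$, and enumerate $I$. For a nonempty module $D$, let $B(D)\subseteq D$ be the block of its first vertex.

Each vertex of $D\setminus B(D)$ lies in a module contained in $D\setminus B(D)$. Since the modules form an algebra, we can partition $D\setminus B(D)$ into countably many nonempty modules. Call them the *parts* of $D$.

Starting from $I$ and repeatedly taking parts gives a countable tree. The index of the first vertex increases strictly along each branch. Hence every vertex belongs to $B(D)$ for exactly one node $D$ of the tree. Below, $D'$ ranges over the parts of $D$.

Put
$$\mathrm{In}(D)=\partial D\setminus D,\qquad \mathrm{Out}(D)=\partial D\cap D,\qquad I_D=B(D)\cup\bigcup_{D'}\mathrm{Out}(D').$$
A vertex of $D'$ with a child outside $D'$ belongs to $\mathrm{Out}(D')$. It follows that $\mathrm{Out}(D)\subseteq I_D$. It also follows that $I_D\cup\mathrm{In}(D)$ contains every $\mathrm{In}(D')$ and all parents of vertices in $B(D)$.

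A *response* of $w\in D$ is a function $C_{\mathrm{In}(D)}\to C_w$ that depends only on the coordinates $u<w$. A *table* $\tau^D$ consists of a response $\tau_w^D$ for each $w\in\mathrm{Out}(D)$. There are finitely many tables. We give a response of $w$ the label $w$.

Given $\omega$ and tables for all parts, the *local system* of $D$ has as unknowns the responses $y_w$, for $w\in I_D$. Write $y_u(a)=a_u$ for $u\in\mathrm{In}(D)$. The equations are, for all $a\in C_{\mathrm{In}(D)}$,
$$y_w(a)=\begin{cases}
f_w\big(\omega,(y_u(a))_{u\in\mathrm{pa}(w)}\big),&w\in B(D),\\[2pt]
\tau_w^{D'}\big((y_u(a))_{u\in\mathrm{In}(D')}\big),&w\in\mathrm{Out}(D').
\end{cases}\tag{3}$$
The right side depends only on those $y_u$ with $u<w$, and it is again a response of $w$. Thus (3) is acyclic and has finite alphabets. Only vertices of $B(D)$ can have infinitely many parents in it.

By Lemma B.3, the local system has a causal solution on the extension by any causal kernel that produces the tables $(\tau^{D'})$.

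### B.3 A consistent family of behaviors

Let $\Delta_D$ be the set of causal kernels from $\Omega$ to the tables of $D$, identified when they agree a.s. It is a nonempty bounded closed convex subset of a finite power of $L^2(P)$. The metric
$$d(r,r')=\mathbb E\,\|r(\omega,\cdot)-r'(\omega,\cdot)\|$$
is complete and induces the $L^2$ topology on $\Delta_D$.

For $\mathbf r=(r_{D'})\in\prod_{D'}\Delta_{D'}$, write $P_{\mathbf r}=P\otimes\prod_{D'}r_{D'}$.

**Lemma B.4.** *One can choose a causal solution $S_{\mathbf r}$ of (3) under $P_{\mathbf r}$, for every $\mathbf r$, with the following property. Let $\Phi_D(\mathbf r)\in\Delta_D$ be the resulting conditional law of $(y_w)_{w\in\mathrm{Out}(D)}$ given $\omega$. Then*
$$d\big(\Phi_D(\mathbf r),\Phi_D(\mathbf r')\big)\le\sum_{D'}d(r_{D'},r'_{D'}).\tag{4}$$

*Proof.* Call $\mathbf r$ and $\mathbf r'$ equivalent if the right side of (4) is finite. Every equivalence class contains an $\mathbf r^*$ whose components give positive mass to every table, for every $\omega$. To obtain one, mix the $k$th component of any member with the uniform law, using weight $2^{-k}$.

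For each $\mathbf r$ in the class, we have $P_{\mathbf r}\ll P_{\mathbf r^*}$. Indeed, replacing all components after the $n$th by those of $\mathbf r^*$ gives a measure with a density with respect to $P_{\mathbf r^*}$. These measures converge to $P_{\mathbf r}$ in total variation.

A causal solution under $P_{\mathbf r^*}$ is therefore a causal solution under every $P_{\mathbf r}$ in its class. Choose one such kernel for each class. Then $\Phi_D(\mathbf r)$ is causal, by the closure properties in Section B.1.

Within a class, (4) holds because total variation is subadditive over products and does not increase under a common kernel. Between classes, its right side is infinite. ∎

An *address* is a finite sequence $t=((j_1,D_1),\dots,(j_n,D_n))$, where $j_i\in\mathbb N$, $D_0=I$, and each $D_i$ is a part of $D_{i-1}$. Write $|t|=n$ and $D(t)=D_n$. Let $t(j,D')$ denote the extension of $t$ by $(j,D')$. There are countably many addresses.

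**Lemma B.5.** *There are elements $s_t\in\Delta_{D(t)}$ and finitely supported probability vectors $p_t$ on $\mathbb N$ such that, for every address $t$,*
$$s_t=\sum_jp_t(j)\,\Phi_{D(t)}\big((s_{t(j,D')})_{D'}\big).\tag{5}$$

*Proof.* Define
$$R_D^0=\Delta_D,\qquad R_D^{\alpha+1}=\overline{\mathrm{conv}}\;\Phi_D\Big(\prod_{D'}R_{D'}^\alpha\Big),$$
and take intersections at limit ordinals. By monotonicity, these closed convex sets decrease with $\alpha$. They remain nonempty at successor stages, and at limit stages by weak compactness. The family therefore stabilizes at nonempty sets satisfying
$$R_D=\overline{\mathrm{conv}}\;\Phi_D\Big(\prod_{D'}R_{D'}\Big).$$

Fix $\varepsilon_t>0$ with $\sum_t\varepsilon_t<\infty$, and choose $r_\emptyset\in R_I$. Given $r_t\in R_{D(t)}$, the last identity lets us choose $p_t$ and $r_{t(j,D')}\in R_{D'}$ so that
$$d\big(r_t,\Psi(r)_t\big)\le\varepsilon_t.$$
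Here $\Psi(s)_t$ denotes the right side of (5). After this recursion all the vectors $p_t$ are fixed, so $\Psi$ is a map on $\prod_t\Delta_{D(t)}$.

Put $d_m(s,s')=\sum_{|t|=m}d(s_t,s'_t)$. Inequality (4) gives
$$d_m\big(\Psi(s),\Psi(s')\big)\le d_{m+1}(s,s').\tag{6}$$
Consequently,
$$d_m\big(\Psi^{n+1}(r),\Psi^n(r)\big)\le\sum_{|t|=m+n}\varepsilon_t,$$
and the right side is summable in $n$. By completeness, $\Psi^n(r)$ converges in every $d_m$ to some $s$. By (6), $\Psi(s)=s$. ∎

### B.4 Proof of Theorem B.2

We define causal kernels $\Pi_t^n$. They produce a table at each module at most $n$ levels below $D(t)$. They also produce a solution of (3) at each module fewer than $n$ levels below $D(t)$.

Set $\Pi_t^0=s_t$. With $D=D(t)$, define $\Pi_t^{n+1}$ by the following steps, given $\omega$.

1. Draw $j$ from $p_t$.
2. Run $\Pi^n_{t(j,D')}$ independently for all parts $D'$.
3. Draw $y^D$ from $S_{\mathbf r}$, given $\omega$ and the tables $\tau^{D'}$, where $\mathbf r=(s_{t(j,D')})_{D'}$.
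4. Set $\tau^D=(y^D_w)_{w\in\mathrm{Out}(D)}$, and discard $j$.

By (5), $\Pi_t^1$ projects to $\Pi_t^0$ a.s. By induction, $\Pi_t^{n+1}$ projects to $\Pi_t^n$ a.s. In particular, given $j$, the input to step 3 has law $P_{\mathbf r}$. Hence that step is causal and satisfies (3) a.s.

The projective limit of the kernels $\Pi_\emptyset^n$ is a causal kernel. It produces $(y^D,\tau^D)$ at every node of the tree, and all the local equations hold a.s.

It remains to evaluate the responses. Start with the empty input $a^I$. Given $a^D\in C_{\mathrm{In}(D)}$, put
$$c_w^D=y_w^D(a^D)\quad\big(w\in I_D\cup\mathrm{In}(D)\big),\qquad a^{D'}=(c_u^D)_{u\in\mathrm{In}(D')}.$$
Then $c^D$ and $c^{D'}$ agree on $\mathrm{In}(D')$ by definition. They also agree on $\mathrm{Out}(D')$, since (3) gives
$$c_w^D=\tau_w^{D'}(a^{D'})=y_w^{D'}(a^{D'})=c_w^{D'}.$$

Define $c_w=c_w^D$ for the node with $w\in B(D)$. We claim that $c_w^D=c_w$ whenever the left side is defined. For $w\in I_D$, follow the finitely many nested parts containing $w$, and use agreement on outputs. For $w\in\mathrm{In}(D)$, use induction on the depth of $D$ and agreement on inputs.

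The first line of (3) now says that $c_w=f_w(\omega,c_{\mathrm{pa}(w)})$ for every $w$. Finally, induction on the depth of $D$ shows that $c_w^D$ depends only on responses with labels $\le w$. The conditional law of $c$ given $\omega$ is therefore a causal solution. ∎

## C Proof of Theorem 3.5

### C.1 Adding one layer

**Lemma C.1.** *Let $U$ be countable, admissible, and disjoint from $W$. Suppose that $W$ and $W\cup U$ are ancestral. If $M_W$ represents $\mu$, there is a kernel $\kappa$ from $\mathcal X_W$ to $\mathcal X_U$ such that $M_{W\cup U}$ represents $\mu\otimes\kappa$.*

*Proof.* We work inside $M_{W\cup U}$.

If $U=\{v\}$, take $\kappa=K_v$. Equation (1) holds at $v$, and it is unchanged at every $w<v$. For any other $w\in W$, we have $\mathrm{pa}(v)\subseteq\mathrm{nd}(w)$. Integrating $X_v$ out of a function of $X_{\mathrm{nd}(w)}$ then leaves a function of $X_{\mathrm{nd}(w)\cap W}$. So (1) holds at $w$ too.

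Otherwise let $T$ and $H$ be as in Definition 3.4.

*Step 1: finite codes.* Choose summable numbers $\varepsilon_v\in(0,1)$ for $v\in T$. Let $k_v(x,y)$ be a jointly measurable density of $K_v$ with respect to $\lambda_v$. We have $\lambda_v\{k_v(x,\cdot)>L\}\le1/L$. Tameness therefore gives an $L=L_v\ge1$ such that
$$m(x):=\int\min(k_v(x,y),L)\,\lambda_v(dy)\ge1-\varepsilon_v\quad\text{for all }x.$$

If $v$ is regular, choose a finite set $J_v$ as in Definition 3.2, with tolerance $\varepsilon_v$. Let $\bar x$ agree with $x$ on $J_v$ and take fixed values elsewhere. If $v$ is irregular, put $\bar x=x$.

Let $\theta_v$ consist of independent variables $Y_{v,0},\dots,Y_{v,n}\sim\lambda_v$ and $Z_{v,1},\dots,Z_{v,n}\sim\mathrm{Unif}(0,1)$. The *code* of $v$ at $x$ is the least $i\in\{1,\dots,n\}$ such that
$$Z_{v,i}<\frac{\min(k_v(\bar x,Y_{v,i}),L)}{2L},$$
or $0$ if there is none. The proposal $Y_{v,i}$ selected by the code has a law $K'_v(x,\cdot)$ with density
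$$k'_v(x,y)=(1-q)\frac{\min(k_v(\bar x,y),L)}{m(\bar x)}+q,\qquad q=\Big(1-\frac{m(\bar x)}{2L}\Big)^n.$$
Choose $n=n_v$ so that $q\le\varepsilon_v$ for all $x$. Replacing $x$ by $\bar x$, truncating the density, and allowing code $0$ each cost at most $\varepsilon_v$ in total variation. Hence
$$k'_v>0,\qquad\sup_x\|K'_v(x,\cdot)-K_v(x,\cdot)\|\le3\varepsilon_v.\tag{7}$$

For $v\in U\setminus T$, put $K'_v=K_v$, and write this kernel as the law of $g_v(x,\theta_v)$ with $\theta_v$ uniform.

*Step 2: solving for the codes.* Let $\omega=(x_W,\theta_U)$, where $x_W\sim\mu$ and the variables $x_W$ and $\theta_v$, $v\in U$, are independent. For a vector of codes $c\in\prod_{v\in T}\{0,\dots,n_v\}$, define
$$X_v(\omega,c)=\begin{cases}x_v,&v\in W,\\ Y_{v,c_v},&v\in T,\\ g_v(X_{\mathrm{pa}(v)},\theta_v),&v\in U\setminus T.\end{cases}$$
By (A1), this is a well-founded recursion, and it defines measurable functions. For $v\in T$, let $f_v(\omega,c)$ be the code of $v$ at $X_{\mathrm{pa}(v)}(\omega,c)$.

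The function $f_v$ depends on $c$ only through the $H$-parents of $v$. If $v$ is regular, it depends on $c$ only through $J_v\cap U$. Delete all other edges into regular vertices, and call the resulting graph $H'$. Regular vertices are singleton blocks of $H'$, and every block of $H'$ lies in a block of $H$. By (A2), no block of $H'$ contains an infinite descending sequence.

For each ancestral $A\subseteq W\cup U$, use the test $(A\cap T,\mathcal G_A)$, where
$$\mathcal G_A=\sigma(x_{A\cap W},\theta_{A\cap U}).$$
The recursion shows that $X_A$, and each $f_v$ with $v\in A\cap T$, is measurable for $\mathcal H_A=\mathcal G_A\otimes\sigma(c_{A\cap T})$. So these are valid tests, and Theorem B.2 supplies a causal solution $Q$. Under $P\otimes Q$, property (2) gives
$$\mathbb E[\varphi(\omega)\mid\mathcal H_A]=\mathbb E[\varphi(\omega)\mid\mathcal G_A]\quad\text{for bounded measurable }\varphi.\tag{8}$$

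Now take $A=\mathrm{nd}(v)$.

- If $v\in W$, then (8) and the hypothesis on $\mu$ show that $X_v$ has conditional law $K_v(X_{\mathrm{pa}(v)},\cdot)$ given $\mathcal H_A$.
- If $v\in U$, then (8) shows that $\theta_v$ is independent of $\mathcal H_A$. Also, $X_v$ is a.s. the output of its sampler applied to $(X_{\mathrm{pa}(v)},\theta_v)$. Its conditional law given $\mathcal H_A$ is therefore $K'_v(X_{\mathrm{pa}(v)},\cdot)$.

Thus the law $\mu_0$ of $X$ has marginal $\mu$ on $\mathcal X_W$. It satisfies (1) with $K'_v$ in place of $K_v$ for $v\in T$.

*Step 3: restoring the kernels.* Enumerate $T$ as $v_1,v_2,\dots$. For $v=v_j$, define
$$d\mu_j=h_v\,d\mu_{j-1},\qquad h_v=\frac{k_v(X_{\mathrm{pa}(v)},X_v)}{k'_v(X_{\mathrm{pa}(v)},X_v)}.$$
Under $\mu_{j-1}$, we have $\mathbb E[h_v\mid X_{\mathrm{nd}(v)}]=1$. The reweighting therefore preserves the law of $X_{\mathrm{nd}(v)}$, which includes $X_W$. It changes the kernel in (1) at $v$ to $K_v$.

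It also preserves (1) at each $w\ne v$. If $v\in\mathrm{nd}(w)$, this is because $h_v$ is a function of $X_{\mathrm{nd}(w)}$. Otherwise $w<v$, and then $\mathrm{nd}(w)\cup\{w\}\subseteq\mathrm{nd}(v)$.

By (7), $\|\mu_j-\mu_{j-1}\|\le3\varepsilon_{v_j}$. The sequence therefore ends or converges in total variation. At each vertex, (1) eventually holds with the original kernel, and this identity passes to total variation limits.

The resulting measure is represented by $M_{W\cup U}$ and has marginal $\mu$. Since $\mathcal X_U$ is standard Borel, it has the form $\mu\otimes\kappa$. ∎

### C.2 Adding all layers

Subsets of admissible sets are admissible. To see this, restrict $T$ to the subset. The new graph $H$ is a subgraph of the old one, old modules restrict to modules, and regular vertices remain regular. We may therefore remove $W$ from every layer.

By fact 3 of Appendix A, a kernel into a standard Borel space depends on only countably many parents. For each vertex in a layer with more than one element, keep only those incoming edges. This preserves admissibility and leaves $M_W$ unchanged. It can only enlarge the sets $\mathrm{nd}(v)$, so (1) for the pruned network implies (1) for the original one.

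Now split each layer as follows. Repeatedly choose a remaining vertex, and remove it together with its remaining ancestors in that layer. Each removed set is countable and admissible, and no edge leads from a later set to an earlier one. We may thus assume that all layers $U_\alpha$ are countable.

Put $W_\alpha=W\cup\bigcup_{\beta<\alpha}U_\beta$. Starting from the given measure on $\mathcal X_W$, we construct consistent measures represented by the networks $M_{W_\alpha}$. Along with them we construct kernels $\kappa_{\alpha,\beta}$ from $\mathcal X_{W_\alpha}$ to $\mathcal X_{W_\beta\setminus W_\alpha}$ that extend one measure to the other and satisfy
$$\kappa_{\alpha,\gamma}=\kappa_{\alpha,\beta}\otimes\kappa_{\beta,\gamma}\qquad(\alpha<\beta<\gamma).$$

Lemma C.1 provides the successor step. At a limit $\gamma$ of countable cofinality, apply Ionescu Tulcea's theorem along a cofinal sequence. At a limit of uncountable cofinality, any countable family of events depends only on coordinates in a single $W_\beta$ with $\beta<\gamma$. The earlier kernels then already define the required kernel.

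In both limit cases, the events depending on some $W_\beta$ with $\beta<\gamma$ form a generating algebra. The composition identities extend from this algebra by the monotone class theorem. Equation (1) extends in the same way from the events depending on $\mathrm{nd}(v)\cap W_\beta$.

The final measure proves the extension statement. Taking $W=\emptyset$ proves existence. ∎

## D Proof of Theorem 3.7

Suppose that $M$ represents $\mu$ and $\tilde\mu$, and fix an event $F$ in $\mathcal X_V$. Write
$$K_v=\varrho_v\nu_v+(1-\varrho_v)\hat K_v$$
for probability kernels $\hat K_v$.

*Reduction to countably many standard Borel variables.* Applying fact 3 of Appendix A countably many times, we obtain a countable $U\subseteq V$ and countable algebras $\mathcal A_v$ of measurable subsets of $\mathcal X_v$, for $v\in U$, with the following properties. Put $Z_v=(\mathbf 1\{X_v\in B\})_{B\in\mathcal A_v}$. Then $F\in\sigma(Z_U)$, and $\hat K_v(\cdot,B)$ is $\sigma(Z_{\mathrm{pa}(v)\cap U})$-measurable for each $B\in\mathcal A_v$.

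By facts 1 and 3, there are Borel maps $g_v$ such that, under either measure, the law of $Z_v$ given $Z_{\mathrm{nd}(v)\cap U}$ is that of $g_v(Z_{\mathrm{pa}(v)\cap U},\theta)$, with $\theta$ independent and uniform. We can choose $g_v$ to ignore its first argument when $\theta<\varrho_v$.

*Recovering the noise.* Start with $Z_U$ under $\mu$. Given $Z_U$, draw variables $\theta_v$ independently. For $\theta_v$, use the conditional law of $\theta$ given the first argument and the value of $g_v$, evaluated at $(Z_{\mathrm{pa}(v)\cap U},Z_v)$. Then
$$Z_v=g_v(Z_{\mathrm{pa}(v)\cap U},\theta_v)\quad\text{a.s.}$$
Moreover, $\theta_v$ is uniform and independent of $(Z_u,\theta_u)_{u\in\mathrm{nd}(v)\cap U}$. Removing maximal vertices one at a time from any finite subset of $U$ shows that the $\theta_v$ are i.i.d.

*Coupling.* Do the same for $\tilde\mu$. Couple the resulting processes $Z$ and $\tilde Z$ conditionally independently over the same noise $\theta_U$. Almost surely, each vertex where they disagree has $\theta_v\ge\varrho_v$ and has a parent in $U$ where they disagree. A disagreement would therefore give an infinite ancestor chain of undeleted vertices. This has probability zero, so $\mu(F)=\tilde\mu(F)$.

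This proves the first assertion. The second follows from Theorem 3.5.

*The converse.* Choose a countable $U$ in which an infinite chain survives with positive probability. Set $X_v=0$ outside $U$. For $v\in U$, let $X_v$ be Bernoulli$(1-\varrho_v)$ if some parent in $U$ equals $1$, and let it be $0$ otherwise. These kernels have reset rates $\varrho_v$, with $\nu_v=\delta_0$. They represent the point mass at the zero configuration.

Now perform the independent deletions. For $v\in U$, let $X_v$ indicate that an infinite ancestor chain of undeleted vertices of $U$ starts at $v$. Then $X_v=1$ exactly when $v$ is undeleted and has a parent in $U$ equal to $1$. The vector $X_{\mathrm{nd}(v)}$ is independent of the deletion of $v$, so (1) holds. This configuration is nonzero with positive probability, and its law is a second represented measure. ∎
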